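# Dimension-Free Robust Optimal Transport at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein losses are computed on finite samples, where a few outliers can change them arbitrarily. Balaji, Chellappa and Feizi showed that relaxing the marginal constraints keeps the loss below a multiple of its clean value. Later work gave two-sided bounds. For Gaussian samples in $\mathbb R^d$ with outlier fraction $\gamma$, however, these bounds are at least of order $\gamma\sqrt d$ unless the sample size is exponential in $d$. In this paper, we show that a difference of two partial transport costs recovers the clean empirical distance, with error at most a universal constant times the resilience of the underlying *populations*. This holds on every Polish metric space, for all sample sizes and all $\gamma<1/2$, assuming only finite first moments. For Gaussian data and $\gamma\le 1/4$, the error is $O(\gamma\sqrt{\log(1/\gamma)})$ in every dimension. The rate is minimax optimal for every Orlicz concentration class. For $\gamma\ge1/2$, we recover the distance within a list of optimal length.

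## 1 Introduction

Optimal transport (OT) supplies training losses for generative models and domain adaptation. In both settings, the quantity computed is the Wasserstein distance $\mathcal W(P_n,Q_m)$ between two empirical distributions. The data are usually high-dimensional, so $P_n$ and $Q_m$ are far from their populations $P$ and $Q$.

This loss is sensitive to outliers. Balaji, Chellappa and Feizi [1] proposed a robust version $\mathcal W^{rob}_{\rho,0}$, which minimizes the distance over a $\chi^2$-ball of radius $\rho$ around the first marginal. Suppose that $\tilde P=(1-\gamma)P_n+\gamma A$ and $\mathcal W(A,P_n)=\kappa\,\mathcal W(P_n,Q_m)$ with $\kappa\ge1$. Their main theorem, which they prove for empirical distributions, states that

$$\mathcal W^{rob}_{\rho,0}(\tilde P,Q_m)\le\max\Big(1,\;1+\kappa\gamma-\kappa\sqrt{2\rho\gamma(1-\gamma)}\Big)\,\mathcal W(P_n,Q_m).\tag{1}$$

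Inequality (1) limits overestimation only. The closest two-sided results are due to Nietert, Cummings and Goldfeld [2, 3]. Their error bounds contain a multiplicative term of order $\gamma\mathcal W$ and a *resilience* term, which measures how far the clean inputs move when some mass is deleted. For Gaussian samples of subexponential size, each term has order at least $\gamma\sqrt d$. The Gaussian population has dimension-free resilience, but passing to it by the triangle inequality costs $\mathcal W(P_n,P)$, which has order $\sqrt d$.

We show that none of these losses is necessary. We replace (1) by the two-sided guarantee

$$\mathbb E\,\big|\text{estimate}-\mathcal W(P_n,Q_m)\big|\le C\cdot(\text{resilience of }P\text{ and }Q),$$

for an estimate computed from two linear programs. There is no multiplicative term, no sampling term and no condition on the outlier locations. The main ingredient is a stability theorem: reweighting two samples can move each of them very far, yet it barely changes the distance *between* them. We also prove matching lower bounds, treat a majority of outliers, and extend the guarantee to families of generators and feature maps.

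## 2 Background on Optimal Transport

Let $(\mathcal X,c)$ be a complete separable metric space. All distributions are Borel with finite first moment. We write $Pf=\int f\,dP$, and $\mathrm{Lip}$ for the real 1-Lipschitz functions. By Kantorovich–Rubinstein duality [4],

$$\mathcal W(P,Q)=\min_{\pi\in\Pi(P,Q)}\int c\,d\pi=\sup_{f\in\mathrm{Lip}}(P-Q)f,$$

where $\Pi(P,Q)$ is the set of couplings. Thus $\mathcal W$ is jointly convex, and positively homogeneous as a function of $P-Q$.

**Resilience:** For $0<s\le1$, let $\mathcal R_s(P)$ be the set of distributions $\mu\le P/s$. Define

$$\phi_P(s)=\sup_{\mu\in\mathcal R_s(P)}\mathcal W(\mu,P),\qquad r_P(\varepsilon)=\phi_P(1-\varepsilon).$$

Both are finite. The quantity $r_P$ is the Wasserstein resilience of [3], which adapts a notion from [5].

**Partial Transport Duality:** The least cost of moving mass $t$ from $P$ to $Q$ [6, 7] is

$$T_{P,Q}(t)=t\inf\{\mathcal W(\mu,\nu):\mu\in\mathcal R_t(P),\ \nu\in\mathcal R_t(Q)\}.$$

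For $0<t<1$, the dual form theorem of [3] states that

$$T_{P,Q}(t)=\max_{f\in\mathrm{Lip},\ f\text{ bounded}}\ (P-Q)f-(1-t)(\sup f-\inf f),\tag{2}$$

with the maximum attained. In particular, $T_{P,Q}$ is convex on $(0,1)$. Phatak et al. [8] compute this profile and use its derivative to detect outliers.

Other robust variants of OT use divergence penalties [9], truncated costs [10] or medians of means [11]. For normalized partial transport, [2, Theorem 1] gives error $3\gamma\mathcal W+O(M\gamma^{1-1/q})$. There, each marginal has Huber contamination $\gamma\le0.33$, and $M$ bounds the $L^q$ norm of the distance to a point. For standard Gaussians, $M$ is at least of order $\sqrt d$. The extension [3] treats resilient distributions and finite samples. Another line of work first estimates the clean distribution [12, 13, 14]. Its rates for the unsliced distance also grow with $d$. We know of no earlier dimension-free guarantee for recovering $\mathcal W(P_n,Q_m)$ from such data.

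## 3 Robust Optimal Transport from Samples

We first specify the outliers and explain why marginal relaxation depends on the dimension. We then define the estimator and state its guarantees. Proofs are in the appendix.

**Outlier Model:** A pair $(\tilde P,\tilde Q)$ is a *$\gamma$-corruption* of $(P,Q)$ if

$$\|\tilde P-P\|_{TV}+\|\tilde Q-Q\|_{TV}\le\gamma,$$

where $\|\mu-\nu\|_{TV}=\sup_E|\mu(E)-\nu(E)|$. Let $P_n$ and $Q_m$ be the empirical distributions of mutually independent points $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$. We observe a $\gamma$-corruption of $(P_n,Q_m)$, which may depend on both samples in any measurable way. This includes the mixture model in (1), as well as adversarial replacement of sample points.

### 3.1 Marginal Relaxations

Relaxing a constraint can only lower a minimum. Hence the robust costs of [1, 2, 3, 9, 10] never exceed $\mathcal W$, however they are tuned. Outliers that imitate the other sample exploit this.

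**Proposition 1.** *Let $\mathcal V$ be any functional with $\mathcal V\le\mathcal W$, let $0<\gamma<1$, and let $\tilde P=(1-\gamma)P_n+\gamma Q_m$. Then*

$$\mathcal W(P_n,Q_m)-\mathcal V(\tilde P,Q_m)\ge\gamma\,\mathcal W(P_n,Q_m).$$

*If $P=Q=\mathcal N(0,I_d)$, $m=n$ and $\gamma n$ is an integer, then both $\gamma\,\mathbb E\mathcal W(P_n,Q_n)$ and $\mathbb E\,r_{P_n}(\gamma)$ are at least $\gamma(\sqrt{2d-2}-\sqrt{8\log n})$.*

A dimension-free result therefore needs a different estimator. It also needs an analysis that avoids the resilience of $P_n$.

### 3.2 Our Estimator

The slope $T'_{P,Q}(t)$ is the price of moving the next unit of mass. Outliers can create unusually low prices as well as unusually high ones. Following the classical trimmed mean [15], we discard both ends. For $0<\gamma<1/2$, define

$$\mathcal W^{mid}_\gamma(\tilde P,\tilde Q)=\frac{T_{\tilde P,\tilde Q}(1-\gamma)-T_{\tilde P,\tilde Q}(\gamma)}{1-2\gamma}.$$

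On finite supports, each term is a linear program. By (2), each also has a dual with a single Lipschitz discriminator.

**Theorem 1.** *Let $0<\gamma<1/2$, let $(\tilde P,\tilde Q)$ be a $\gamma$-corruption of any pair $(P,Q)$, and put $T=T_{P,Q}$. Then*

$$\frac{T(1-2\gamma)}{1-2\gamma}\le\mathcal W^{mid}_\gamma(\tilde P,\tilde Q)\le\frac{\mathcal W(P,Q)-T(2\gamma)}{1-2\gamma}.$$

In particular, the estimate is at most $\mathcal W(P,Q)/(1-2\gamma)$. So, as in (1), a constant-factor upper bound holds for every dataset and every outlier distribution.

### 3.3 Can the clean distance be recovered in high dimensions?

**Theorem 2 (main result).** *For all $P,Q$, all $n,m\ge1$, all $0<\gamma<1/2$ and every $\gamma$-corruption $(\tilde P,\tilde Q)$ of $(P_n,Q_m)$,*

$$\mathbb E\,\big|\mathcal W^{mid}_\gamma(\tilde P,\tilde Q)-\mathcal W(P_n,Q_m)\big|\le330\,\max\{r_P(2\gamma),\,r_Q(2\gamma)\}.$$

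The estimator uses no information about $P$ or $Q$. If the target is $\mathcal W(P,Q)$, one adds only the error $\mathbb E|\mathcal W(P_n,Q_m)-\mathcal W(P,Q)|$ of the clean plug-in estimate.

Theorem 2 rests on the following stability result. Put

$$\Phi(s)=\sup\big\{|\mathcal W(\mu,\nu)-\mathcal W(P_n,Q_m)|:\mu\in\mathcal R_s(P_n),\ \nu\in\mathcal R_s(Q_m)\big\}.$$

**Theorem 3.** *For all $P,Q$, all $n,m\ge1$ and all $0<s\le1/2$,*

$$\mathbb E\,\Phi(s)\le330\,\max\{\phi_P(s),\phi_Q(s)\}.$$

A union bound over subsamples would normally require exponential tails. We avoid that assumption by proving that, under *any* distribution, all Lipschitz functions have exponential upper tails after one common function is subtracted (Lemma 2).

**Rates and their optimality:** Let $\psi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\psi(0)=0$. Let $\mathcal G_\psi(\sigma)$ consist of the distributions satisfying $P\psi(|f-Pf|/\sigma)\le1$ for all $f\in\mathrm{Lip}$. Set

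$$\mathcal E=\sigma\gamma\,\psi^{-1}\!\left(\frac1{\gamma(1-2\gamma)}\right).$$

**Theorem 4.** *For $P,Q\in\mathcal G_\psi(\sigma)$, the expected error in Theorem 2 is at most $1320\,\mathcal E$. Conversely, let $\mathcal X=\mathbb R^d$ and let $\gamma n$ be a positive integer. Every estimator of $\mathcal W(P_n,Q_m)$ has worst-case expected error at least $\mathcal E/128$ over this class, even for corruptions of the form $((1-\gamma)P_n+\gamma A,\,Q_m)$.*

For $\psi(t)=t^q$, the optimal rate is $\sigma\gamma^{1-1/q}(1-2\gamma)^{-1/q}$. The case $q=2$ includes all distributions with Poincaré constant at most $\sigma^2$.

For $\psi(t)=e^{t^2}-1$, Gaussian concentration places $\mathcal N(0,I_d)$ and all its 1-Lipschitz images in $\mathcal G_\psi(2)$. For $\gamma\le1/4$, the error is then $O(\gamma\sqrt{\log(1/\gamma)})$. By Proposition 1, every marginal relaxation has worst-case error $\Omega(\gamma\sqrt d)$ on Gaussian samples when $n=m\le e^{d/16}$.

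**Choosing the trimming level:** Any upper bound on the outlier fraction that is below $1/2$ may be used. Underestimating the fraction has a cost analogous to that in (1). In the setting of (1), suppose we trim at level $\varepsilon<\min(\gamma,1/2)$. Then $\tilde P$ is at distance $\kappa(\gamma-\varepsilon)\mathcal W(P_n,Q_m)$ from $(1-\varepsilon)P_n+\varepsilon A$. By (2), $T$ is 1-Lipschitz in each marginal with respect to $\mathcal W$. So Theorem 2 applies at level $\varepsilon$, with an additional error of at most $2\kappa(\gamma-\varepsilon)\mathcal W(P_n,Q_m)/(1-2\varepsilon)$.

**A majority of outliers:** For $\gamma\ge1/2$, no single estimate is always accurate, but a short list suffices.

**Theorem 5.** *Let $\ell\ge1$ be an integer, let $0<\gamma<\ell/(\ell+1)$, and put $\eta=\frac12\big(\frac{\ell}{\ell+1}-\gamma\big)$. Take any optimal coupling of a $\gamma$-corruption of $(P_n,Q_m)$. Let $q_j$ be the $j/(\ell+1)$-quantile of $c(x,y)$ under this coupling. Then*

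$$\mathbb E\min_{1\le j\le\ell}|q_j-\mathcal W(P_n,Q_m)|\le330\,\max\{\phi_P(\eta),\phi_Q(\eta)\}.$$

*If $\gamma\ge\ell/(\ell+1)$, no list of $\ell$ estimates has bounded worst-case error, even for point masses on $\mathbb R$.*

## 4 Applications

Training compares many models on the same data, so it calls for a uniform bound. Let $P$ and $Q$ live on possibly different Polish metric spaces. Fix a finite family $(F_\theta,G_\theta)_{\theta\in\Theta}$ of 1-Lipschitz maps from these spaces into $\mathcal X$. With $\#$ denoting pushforward, define

$$\mathcal L(\theta)=\mathcal W(F_{\theta\#}P_n,G_{\theta\#}Q_m),\qquad\hat{\mathcal L}(\theta)=\mathcal W^{mid}_\gamma(F_{\theta\#}\tilde P,G_{\theta\#}\tilde Q).$$

**Corollary 1.** *For $0<\gamma<1/2$ and $s=\min(2\gamma,1-2\gamma)$,*

$$\mathbb E\max_{\theta}|\hat{\mathcal L}(\theta)-\mathcal L(\theta)|\le\left(330+\frac{100\log|\Theta|}{s\min(n,m)}\right)\max\{r_P(2\gamma),r_Q(2\gamma)\}.$$

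**Generative modeling:** Let $F_\theta$ be the identity, $Q$ the latent distribution and $G_\theta$ the generators. A minimizer of $\hat{\mathcal L}$ has expected excess clean training loss at most twice this bound. Comparing $e^{s\min(n,m)}$ generators changes only the constant.

**Domain adaptation:** Let $F_\theta=G_\theta$ be the feature maps. The clean alignment loss is then recovered for all of them simultaneously, with outliers allowed in both domains.

## 5 Conclusion

The clean empirical Wasserstein distance can be recovered from corrupted samples at the optimal population contamination rate, at every sample size. Marginal relaxations cannot achieve this. Our results concern $W_1$, the budget $\gamma$ is shared between the two samples, and the constants are not optimized. We have not tested the estimator with neural discriminators.

## A Proofs

### Interlacing of slopes

**Proof of Theorem 1:** We use a lattice exchange argument in the style of Topkis [16]. Write $\tilde T=T_{\tilde P,\tilde Q}$, and take $t>0$ and $t+\gamma<t'<1$. Let $g$ and $f$ attain (2) for $T(t)$ and $\tilde T(t')$, respectively, each shifted to have infimum zero. Put $\alpha=\sup g$ and $\beta=\sup f$. By (2), $\alpha$ is a subgradient of $T$ at $t$, and $\beta$ is a subgradient of $\tilde T$ at $t'$.

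Suppose that $h=\alpha-\beta>0$, and let $u=\min\{h,(g-f)_+\}$. The functions

$$g-u=\max\{g-h,\min(f,g)\},\qquad f+u=\min\{f+h,\max(f,g)\}$$

are 1-Lipschitz, with values in $[0,\beta]$ and $[0,\alpha]$, respectively. Comparing them with the maximizers $g$ and $f$ gives

$$(P-Q)u\ge(1-t)h,\qquad(\tilde P-\tilde Q)u\le(1-t')h.$$

The left sides thus differ by at least $(t'-t)h>\gamma h$. Since $0\le u\le h$, the corruption constraint bounds their difference by $\gamma h$. This contradiction proves $\alpha\le\beta$.

Letting $t'\downarrow t+\gamma$, and then exchanging the two pairs, we obtain

$$T'(t)\le\tilde T'(t+\gamma),\qquad\tilde T'(t)\le T'(t+\gamma)\qquad\text{for a.e. }t\in(0,1-\gamma).$$

Integrate the first inequality over $(0,1-2\gamma)$ and the second over $(\gamma,1-\gamma)$. The bounds $0\le T(t)\le t\,\mathcal W(P,Q)$ give $T(0+)=0$ and $T(1-)\le\mathcal W(P,Q)$. The theorem follows. ∎

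### A common envelope for Lipschitz functions

**Lemma 1.** *For $0<t\le s<1$,*

$$\frac t{1-t}\phi_P(t)\le\frac s{1-s}\phi_P(s)=\phi_P(1-s).$$

**Proof:** The equation $P=s\mu+(1-s)\mu'$ defines a bijection between $\mathcal R_s(P)$ and $\mathcal R_{1-s}(P)$. It gives $s(\mu-P)=(1-s)(P-\mu')$, which proves the equality. The inequality follows because $\phi_P(1-s)$ is nondecreasing in $s$. ∎

The next lemma has the form of the dual transport inequalities of [17]. Its construction is inspired by the extraction of an expander by deleting a maximal non-expanding set. See [18] for related ways of obtaining concentration by conditioning.

**Lemma 2.** *Let $0<s\le1/2$ and $\phi>\phi_P(s)$. There is $B\in\mathrm{Lip}$ with $PB\le15\phi$ such that*

$$Pe^{\lambda(f-Pf-B)}\le1\qquad\text{for all }f\in\mathrm{Lip}\text{ and }0\le\lambda\le\lambda_0:=\frac{\log(1/s)}{8\phi}.$$

**Proof:** We first show that every $f\in\mathrm{Lip}$ with $Pf=0$ satisfies

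$$Pf_+\le\phi,\qquad P(f-\phi)_+\le2s\phi.\tag{3}$$

On any event of probability at least $s$, the conditional mean of $f$ has absolute value at most $\phi$. One of $\{f>0\}$ and $\{f\le0\}$ is such an event, and $Pf_+=Pf_-$. This proves the first bound. The same observation shows that $t=P(f>\phi)<s$. The second bound is trivial if $t=0$. Otherwise, Lemma 1 gives $P(f-\phi)_+\le t\phi_P(t)\le2s\phi$.

Now maximize

$$\Psi(g)=P(g-4\phi)_+-s\,Pg\qquad\text{over}\qquad\mathcal K=\{g\in\mathrm{Lip}:g\ge0,\ Pg\le3\phi\}.$$

Every $g\in\mathcal K$ is bounded by the $P$-integrable function $3\phi+\int c(\cdot,y)\,dP(y)$. By separability and equicontinuity, a maximizing sequence has a pointwise convergent subsequence. Dominated convergence shows that its limit $b$ lies in $\mathcal K$ and is a maximizer.

Since $Pb\le3\phi$, applying (3) to $b-Pb$ gives

$$0=\Psi(0)\le\Psi(b)\le2s\phi-s\,Pb.$$

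Hence $Pb\le2\phi$.

Fix $f\in\mathrm{Lip}$ with $Pf=0$, and put $H(t)=P(f-b-t)_+$ for $t\ge0$. By (3), $H(t)\le\phi$. Thus $g=\max(b,f-t)$ has mean $Pb+H(t)\le3\phi$ and belongs to $\mathcal K$. Since $b\ge0$,

$$(g-4\phi)_+-(b-4\phi)_+=\big(f-t-\max(b,4\phi)\big)_+\ge(f-b-t-4\phi)_+.$$

The inequality $\Psi(g)\le\Psi(b)$ therefore yields

$$H(t+4\phi)\le sH(t).$$

By iteration and Markov's inequality, $P\big(f-b>(4j+1)\phi\big)\le s^j$ for all integers $j\ge0$.

Let $N(x)$ be the least nonnegative integer with $f(x)-b(x)\le(4N(x)+5)\phi$. Then $P(N\ge j)\le s^j$, and so

$$Pe^{4\phi\lambda_0N}=Ps^{-N/2}\le1+\sum_{j\ge1}\big(s^{-j/2}-s^{-(j-1)/2}\big)s^j=1+\sqrt s\le\frac1s=e^{8\phi\lambda_0}.$$

Thus $B=b+13\phi$ works for $\lambda_0$. Jensen's inequality gives the claim for smaller $\lambda$. ∎

### Stability under reweighting

**Proof of Theorem 3:** By symmetry, assume $n\le m$. Fix $\phi>\max\{\phi_P(s),\phi_Q(s)\}$, and take $B_P,B_Q$ from Lemma 2. Put $\lambda=\log(1/s)/(16\phi)$.

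*Step 1: integer capacities.* Set $k=\max(1,\lfloor sn\rfloor)$ and $K=\max(1,\lfloor sm/k\rfloor)$. If $sm<1$, then $k=K=1$. Otherwise $k\le sm$. In both cases,

$$sn/2\le k\le\max(1,sn),\qquad sm/2\le kK\le\max(1,sm).\tag{4}$$

Let $U$ be the set of probability vectors on $[n]$ with entries at most $1/k$. Let $V$ be the set of probability vectors on $[m]$ with entries at most $1/(kK)$. Let $W^+$ and $W^-$ be the maximum and minimum of

$$\mathcal W\Big(\sum_iu_i\delta_{X_i},\sum_jv_j\delta_{Y_j}\Big)$$

over $U\times V$. By (4), these weights represent every pair in $\mathcal R_s(P_n)\times\mathcal R_s(Q_m)$, including $(P_n,Q_m)$. Hence $\Phi(s)\le W^+-W^-$.

Define

$$\bar B=\max_{u\in U}\sum_iu_iB_P(X_i)+\max_{v\in V}\sum_jv_jB_Q(Y_j).$$

The first maximum is attained by the uniform weights $u$ on the $k$ largest values, with ties broken by index. The mean measure $\mathbb E\sum_iu_i\delta_{X_i}$ is at most $(n/k)P$, so it lies in $\mathcal R_{s/2}(P)$. Lemma 1 gives $\phi_P(s/2)\le3\phi$. The first maximum therefore has expectation at most $PB_P+3\phi\le18\phi$. The same argument applies to the second, so

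$$\mathbb E\bar B\le36\phi.\tag{5}$$

*Step 2: fixed subsamples.* Call $(I,J)$ *admissible* if $I$ is a multiset of $k$ elements of $[n]$ with multiplicities at most two, and $J$ is a $k$-element subset of $[m]$. Counting multiplicities, define

$$M_{I,J}=k\,\mathcal W\Big(\frac1k\sum_{i\in I}\delta_{X_i},\frac1k\sum_{j\in J}\delta_{Y_j}\Big),\qquad B_{I,J}=\sum_{i\in I}B_P(X_i)+\sum_{j\in J}B_Q(Y_j).$$

Let $a=\mathbb E\mathcal W(P_k,Q_k)$. Then

$$\mathbb EM_{I,J}\ge ka,\quad\text{with equality if }I\text{ has no repetitions}.\tag{6}$$

Indeed, the first measure has the law of $\sum_{l=1}^kw_l\delta_{X_l}$ for a fixed probability vector $w$, possibly with zero entries. Permuting $w$ preserves the expected distance, and the average of all its permutations is uniform. Convexity gives (6).

Next we use the martingale method, as in [19]. Reveal the distinct sample points indexed by $(I,J)$ one at a time. The function $M_{I,J}$ is $\omega$-Lipschitz in a point $\xi$ of multiplicity $\omega\le2$. Given the past, the corresponding martingale difference is therefore $\omega(f(\xi)-\mathbb E_\xi f(\xi))$ for some $f\in\mathrm{Lip}$. Since $\omega\lambda\le\lambda_0$, Lemma 2 applies at each step, to both $f$ and $-f$. Consequently,

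$$\mathbb E\exp\Big(\lambda\big[\pm(M_{I,J}-\mathbb EM_{I,J})-B_{I,J}\big]\Big)\le1.$$

Let $Z_\pm$ be the sum of these exponentials over all admissible pairs, divided by $K^k$. Using (4) and $8e^2\le2^6\le s^{-6}$, we get

$$\mathbb EZ_\pm\le\binom{2n}k\binom mkK^{-k}\le\Big(\frac{2en}k\cdot\frac{em}{kK}\Big)^k\le\Big(\frac{8e^2}{s^2}\Big)^k\le s^{-8k}.\tag{7}$$

Consider any family of $K^k$ distinct admissible pairs, which may depend on the data. Suppose that the average of $B_{I,J}/k$ over the family is at most $\bar B$. Jensen's inequality then gives, for each realization,

$$\operatorname{avg}\frac{\pm(M_{I,J}-\mathbb EM_{I,J})}k\le\frac{\log Z_\pm}{\lambda k}+\bar B.\tag{8}$$

Here $\mathbb EM_{I,J}$ always denotes the expectation for fixed indices. We now build such families for $W^+$ and $W^-$ by stratified sampling.

*Step 3: the maximum.* By convexity, $W^+$ is attained at an extreme point of $U\times V$. There, $u$ is uniform on a $k$-element set $I$, and $v$ is uniform on a $kK$-element set $S$. Split $S$ into $k$ blocks of size $K$. Let $J$ range over the $K^k$ sets containing one element from each block.

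The uniform distributions on these sets average to $v$. Hence $\operatorname{avg}B_{I,J}/k\le\bar B$, and convexity gives $W^+\le\operatorname{avg}M_{I,J}/k$. By (6) and (8),

$$W^+-a\le\frac{\log Z_+}{\lambda k}+\bar B.\tag{9}$$

*Step 4: the minimum.* After masses are multiplied by $kK$, computing $W^-$ is a minimum-cost flow problem. Its row capacities are $K$, its column capacities are $1$, and its total flow is $kK$. It has an integral optimum. So there are a set $S\subseteq[m]$ of size $kK$ and a map $\tau:S\to[n]$, with fibers of size at most $K$, such that

$$W^-=\frac1{kK}\sum_{j\in S}c(X_{\tau(j)},Y_j).$$

Sort $S$ by the value of $\tau$, and cut it into $k$ consecutive blocks of size $K$. Let $J$ contain one element from each block, and let $I$ be the multiset $\tau(J)$. Each fiber meets at most two blocks, so $(I,J)$ is admissible.

This gives $K^k$ distinct pairs, and each $j\in S$ occurs in a fraction $1/K$ of them. Their weights average to $u_i=|\tau^{-1}(i)|/(kK)$ and $v_j=\mathbf 1_S(j)/(kK)$, which lie in $U$ and $V$. Hence $\operatorname{avg}B_{I,J}/k\le\bar B$. Matching each $j$ to $\tau(j)$ shows that $\operatorname{avg}M_{I,J}/k\le W^-$. By (6) and (8),

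$$a-W^-\le\frac{\log Z_-}{\lambda k}+\bar B.\tag{10}$$

Add (9) and (10), and use $\mathbb E\log Z_\pm\le\log\mathbb EZ_\pm$. By (5) and (7),

$$\mathbb E\Phi(s)\le2(128+36)\phi\le330\phi.$$

Finally, let $\phi$ decrease to $\max\{\phi_P(s),\phi_Q(s)\}$. ∎

### Dimension-free robustness

**Proof of Theorem 2:** Write $w=\mathcal W(P_n,Q_m)$, $\Delta(t)=tw-T_{P_n,Q_m}(t)$ and $s=\min(2\gamma,1-2\gamma)$. Theorem 1 gives

$$-\frac{\Delta(1-2\gamma)}{1-2\gamma}\le\mathcal W^{mid}_\gamma(\tilde P,\tilde Q)-w\le\frac{\Delta(2\gamma)}{1-2\gamma}.$$

By definition, $\Delta(s)\le s\Phi(s)$. For $\mu\in\mathcal R_{1-s}(P_n)$ and $\nu\in\mathcal R_{1-s}(Q_m)$, the normalized remainders lie in $\mathcal R_s(P_n)$ and $\mathcal R_s(Q_m)$. Convexity therefore gives

$$w\le(1-s)\mathcal W(\mu,\nu)+s\big(w+\Phi(s)\big).$$

Taking the infimum shows that $\Delta(1-s)\le s\Phi(s)$ as well. Since $\{s,1-s\}=\{2\gamma,1-2\gamma\}$,

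$$\big|\mathcal W^{mid}_\gamma(\tilde P,\tilde Q)-w\big|\le\frac s{1-2\gamma}\Phi(s).\tag{11}$$

This holds for all corruptions simultaneously. Moreover,

$$\frac s{1-2\gamma}\phi_P(s)=r_P(2\gamma),\tag{12}$$

by Lemma 1 if $s=2\gamma$, and by definition if $s=1-2\gamma$. The same holds for $Q$. Take expectations in (11) and apply Theorem 3. ∎

**Proof of Corollary 1:** Each cost $c(F_\theta(x),G_\theta(y))$ is 1-Lipschitz in each argument. The proof of Theorem 3 therefore applies to every $\theta$, with the same $B_P$, $B_Q$ and $\bar B$. The constant $a$ depends on $\theta$, but it cancels when (9) and (10) are added.

Replace $Z_\pm$ by their sums over $\theta$. The resulting bound holds for all $\theta$ simultaneously, and our estimate of its expectation increases by

$$\frac{2\log|\Theta|}{\lambda k}\le\frac{64}{\log2}\cdot\frac{\phi\log|\Theta|}{s\min(n,m)}.$$

Pushforwards do not increase total variation, so (11) applies to each $\theta$. Conclude using (12) and $64/\log2<100$. ∎

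### A majority of outliers

**Proof of Theorem 5:** Let $\tilde\pi$ be the optimal coupling, and put $w=\mathcal W(P_n,Q_m)$. Let $u=d(P_n\wedge\tilde P)/d\tilde P$ and $v=d(Q_m\wedge\tilde Q)/d\tilde Q$, both with values in $[0,1]$. The measure $\pi'=u(x)v(y)\tilde\pi$ has marginals at most $P_n$ and $Q_m$. Its mass is at least $1-\gamma$, because $uv\ge u+v-1$.

Every normalized nonzero submeasure of an optimal coupling is optimal between its own marginals [4, Theorem 4.6]. Suppose that $\pi'\{c>w+\Phi(\eta)\}\ge\eta$. The normalized restriction of $\pi'$ to this event would then be optimal between members of $\mathcal R_\eta(P_n)$ and $\mathcal R_\eta(Q_m)$, with cost above $w+\Phi(\eta)$. This contradicts the definition of $\Phi$. Likewise, $\pi'\{c<w-\Phi(\eta)\}<\eta$. Hence

$$\tilde\pi\{|c-w|\le\Phi(\eta)\}>1-\gamma-2\eta=\frac1{\ell+1}.$$

The levels whose quantiles lie within $\Phi(\eta)$ of $w$ thus form a subinterval of $(0,1)$ of length greater than $1/(\ell+1)$. It contains some $j/(\ell+1)$ with $1\le j\le\ell$. Now apply Theorem 3.

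For the converse, take $Q=\delta_0$. The uniform distribution on $\{0,L,\dots,\ell L\}$ is within total variation $\ell/(\ell+1)$ of each $\delta_{jL}$. Any list of length $\ell$ misses one of the $\ell+1$ possible distances by at least $L/2$, and $L$ is arbitrary. ∎

## B The Error of Marginal Relaxations

**Proof of Proposition 1:** Since $\tilde P-Q_m=(1-\gamma)(P_n-Q_m)$, we have $\mathcal V(\tilde P,Q_m)\le(1-\gamma)\mathcal W(P_n,Q_m)$. This is the first claim.

For independent standard Gaussian vectors, $\|X-Y\|$ has second moment $2d$. By Gaussian concentration, it is sub-Gaussian about its mean with variance proxy $2$. Its mean is therefore at least $\sqrt{2d-2}$. By the sub-Gaussian maximal inequality, the minimum of at most $n^2$ such variables has mean at least $\sqrt{2d-2}-\sqrt{8\log n}$.

Now $\mathcal W(P_n,Q_n)\ge\min_{i,j}\|X_i-Y_j\|$. Also, deleting $\gamma n$ points and renormalizing shows that $r_{P_n}(\gamma)\ge\gamma\min_{i\ne j}\|X_i-X_j\|$. ∎

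## C Tightness of the Bound

**Proof of Theorem 4:** For $\mu\in\mathcal R_s(P)$ and $f\in\mathrm{Lip}$, Jensen's inequality gives $\psi(|\mu f-Pf|/\sigma)\le1/s$. Hence $\phi_P(s)\le\sigma\psi^{-1}(1/s)$. For $s=\min(2\gamma,1-2\gamma)$, we have $\gamma\le s/(1-2\gamma)\le4\gamma$. By (12), $r_P(2\gamma)\le4\mathcal E$, and likewise for $Q$. This proves the upper bound.

For the lower bound, work on a coordinate axis and take $Q=\delta_0$. A distribution with masses $1-p$ and $p$ at distance $L=\frac\sigma2\psi^{-1}(1/p)$ belongs to $\mathcal G_\psi(\sigma)$, because

$$P\psi(|f-Pf|/\sigma)\le\psi(pL/\sigma)+p\psi(L/\sigma)\le2p\psi(L/\sigma)\le1.$$

Let $N\sim\mathrm{Bin}(n,p)$ count the samples at the atom of mass $p$. The adversary may present any $\tilde P\ge(1-\gamma)P_n$. We use the concavity of $\psi^{-1}$ in both cases below.

**Case 1: $1-2\gamma\ge1/16$.** Take $p=\gamma/2$, and compare $P=\delta_0$ with $P=(1-p)\delta_0+p\delta_L$. The adversary can present $(1-\gamma)\delta_0+\gamma\delta_L$ always under the first law, and on $\{N\le\gamma n\}$ under the second. The targets are $0$ and $LN/n$. By Markov's inequality,

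$$\mathbb E[N\mathbf 1_{N\le\gamma n}]=np\,\Pr\big(\mathrm{Bin}(n-1,p)<\gamma n\big)\ge\gamma n/4.$$

Let $z$ be the estimator's expected absolute output on this common input. The two risks are at least $z$ and $L\gamma/4-z$. The larger is at least

$$\frac{L\gamma}8=\frac{\sigma\gamma}{16}\psi^{-1}(2/\gamma)\ge\frac{\sigma\gamma}{128}\psi^{-1}(16/\gamma)\ge\frac{\mathcal E}{128}.$$

**Case 2: $1-2\gamma<1/16$.** Take $p=1-2\gamma$, and compare $(1-p)\delta_0+p\delta_L$ with $p\delta_0+(1-p)\delta_L$. The mean $np$ is an integer, so it is a median of $N$ [20]. Markov's inequality gives $\Pr(N>n/4)<1/4$. Thus $np\le N\le n/4$ with probability at least $1/4$.

On this event, both atoms of $(1-\gamma)P_n$ have mass at most $1/2$, since $(1-\gamma)(1-p)=2\gamma(1-\gamma)\le1/2$. The adversary can therefore present $\frac12(\delta_0+\delta_L)$ under either law. The target is at most $L/4$ under the first law and at least $3L/4$ under the second. The two risks sum to at least $L/8$, so the larger is at least

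$$\frac L{16}=\frac\sigma{32}\psi^{-1}\Big(\frac1{1-2\gamma}\Big)\ge\frac{\mathcal E}{32}.\qquad∎$$
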